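\documentclass[3p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Up}{\mathcal{U}_{\mathrm{pco}}}
\newcommand{\Aobs}{\mathcal{A}_{\mathrm{obs}}}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}
\begin{frontmatter}
\title{A Short Proof Of The Polynomial Embedding Theorem For Recurrent Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Gonzalez, Defourneau, Hajri and Petreczky proved that ODE-RNNs and ODE-LSTMs embed into polynomial systems, and that their input-output maps are causal, analytic and have observation algebras of finite transcendence degree. We derive all of this, for both architectures at once, from one observation: the algebra generated by the states and the neurons is stable under differentiation along the system. The proof computes no polynomial vector field and uses no theorem of realization theory. It applies to networks of any depth and gives an explicit bound on the transcendence degree, which is attained in an example.
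\end{abstract}
\end{frontmatter}

\section*{Introduction}

Recurrent neural networks (RNNs) and Long Short-Term Memory networks (LSTMs) \cite{HS} have continuous-time versions, modelled on neural ODEs \cite{Chen} and called ODE-RNNs and ODE-LSTMs. These are control systems, so one may ask which input-output (i-o) maps they realize. The main theorem of Gonzalez, Defourneau, Hajri and Petreczky \cite[Theorem 2.3]{GDHP} turns each such network into a polynomial system and deduces a necessary condition for realizability. The purpose of this note is to simplify its proof.

We work in the setting of \cite{GDHP}. Fix a set $U\subset\R^m$ with $K<\infty$ elements, and let $\Up$ be the set of piecewise-constant, eventually constant functions $[0,+\infty[\,\to U$. The class $\F$ consists of the systems
\begin{equation}\label{eq:sys}
\Sigma:\qquad \dot s(t)=f_{u(t)}(s(t)),\qquad y(t)=g(s(t)),\qquad s(0)=s_0\in\R^d,
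\end{equation}
with $u\in\Up$ and with analytic maps $f_\alpha:\R^d\to\R^d$ ($\alpha\in U$) and $g:\R^d\to\R^q$. In a solution $(s,u,y)$, the state $s$ is continuous and satisfies the differential equation between the switching times of $u$.

To a network we attach the algebra $R$ of functions on $\R^d$ generated by the coordinates and by the values of the neurons under each of the $K$ inputs. The proof then has two parts.
\begin{itemize}
\item By the chain rule, $R$ is stable under the Lie derivatives along the $f_\alpha$. Hence its generators obey a polynomial system.
\item Evaluation along trajectories turns Lie derivatives into derivatives of i-o maps. Hence the observation algebra lies in a quotient of the finitely generated algebra $R$.
\end{itemize}

\textbf{Related work:} The only earlier proof of the full theorem that we know is that of \cite{GDHP}. It takes the ODE-RNN case from \cite{DP}, constructs and verifies the polynomial system of an ODE-LSTM coordinate by coordinate, and concludes with realization theorems of Bartosiewicz \cite{Bar} and of N\v{e}mcov\'a and van Schuppen \cite{NvS}. We use the same new variables as \cite{GDHP,DP}, but need none of these three steps.

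The ideas we rely on are classical. Adjoining variables to make an ODE polynomial has been rediscovered many times; see \cite{Ker}, the survey \cite{KP} and, for control systems, \cite{Oht}. Our induction is the one underlying Khovanskii's Pfaffian chains \cite{Kho}, which were applied to neural networks in \cite{KM}. Evaluation along trajectories is the dual input-to-state map of algebraic realization theory \cite{Bar,NvS}. One could thus also assemble a proof from the closure lemmas for Pfaffian or generable functions (sums, products, derivatives and compositions; see \cite[Lemmas 2.4 and 2.6]{LL} or \cite{BGP}), followed by the realization theorems above. Our contribution is to cut the argument down further: identity \eqref{eq:chain} below replaces the closure lemmas, and identity \eqref{eq:inter}, applied to the network itself, replaces the realization theorems.

\section{Preliminaries}

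Let $\mathcal C_1^\omega(\R)$ be the set of analytic functions $\sigma:\R\to\R$ such that $\sigma'=P(\sigma)$ for some real polynomial $P$. It contains $\tanh$ and the logistic function. Scalar functions act on vectors entrywise, and $\odot$ is the entrywise product. Algebras are commutative unital $\R$-algebras, and $\trdeg A$ is the supremum of the sizes of the finite algebraically independent subsets of $A$.

The proof uses two textbook facts.
\begin{enumerate}
\item[(F1)] An analytic vector field on $\R^d$ has a unique maximal integral curve through each point. Its flow is defined on an open subset of $\R\times\R^d$ and is analytic there \cite[Chapter 1]{CL}.
\item[(F2)] Any $N+1$ elements of $\R[X_1,\dots,X_N]$ are algebraically dependent. The same therefore holds in its quotients, that is, in every algebra generated by $N$ elements.
\end{enumerate}

\subsection{Polynomial embeddings}

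A system in $\F$ is \emph{polynomial} if its vector fields and its readout are polynomial maps.

\begin{definition}
A polynomial system $\mathscr P$ on $\R^N$ is a \emph{polynomial embedding} of $\Sigma$ if there is a continuous injection $F:\R^d\to\R^N$ such that $(F\circ s,u,y)$ solves $\mathscr P$ whenever $(s,u,y)$ solves $\Sigma$.
\end{definition}

\subsection{Input-output maps and their observation algebras}

An \emph{i-o map} $p$ assigns to each $u\in\Up$ a piecewise-continuous function $p(u):[0,+\infty[\,\to\R^q$. It is \emph{realized} by $\Sigma$ if, for every $u$, the solution starting at $s_0$ exists on $[0,+\infty[$ and has output $p(u)$.

For a word $w=(\alpha_1,\dots,\alpha_l)$ over $U$ and $\mathbf t=(t_1,\dots,t_l)\in[0,+\infty[^{\,l}$, let $u^w_{\mathbf t}$ be the input which takes the value $\alpha_1$ for a time $t_1$, then $\alpha_2$ for a time $t_2$, and so on, and finally stays at $\alpha_l$.

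\begin{definition}
An i-o map $p$ is
\begin{itemize}
\item \emph{causal} if, for every $t$, the restriction $p(u)|_{[0,t]}$ depends only on $u|_{[0,t]}$;
\item \emph{analytic} if $\mathbf t\mapsto p(u^w_{\mathbf t})(t_1+\dots+t_l)$ is analytic for every word $w$.
\end{itemize}
\end{definition}

The scalar causal analytic i-o maps form an algebra $\mathcal A(\Up)$ under pointwise operations. Let $u_{t,\alpha}$ be the input equal to $u$ on $[0,t[$ and to $\alpha$ from time $t$ on. For $\psi\in\mathcal A(\Up)$ put
\[
(D_\alpha\psi)(u)(t)=\frac{d}{d\tau}\Big|_{\tau=0^+}\psi(u_{t,\alpha})(t+\tau).
\]

\begin{definition}
The \emph{observation algebra} $\Aobs(p)$ of a causal analytic map $p$ is the smallest subalgebra of $\mathcal A(\Up)$ that contains the components $p_1,\dots,p_q$ and is stable under every $D_\alpha$.
\end{definition}

\section{Realization theory of recurrent neural ODEs}

In the next two definitions the matrices and the bias vectors $b^i$ are constant, real and of compatible sizes, and all activations belong to $\mathcal C_1^\omega(\R)$.

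\begin{definition}
An \emph{ODE-RNN} is a system with state $s=x\in\R^n$ and equations
\begin{equation}\label{eq:rnn}
\dot x=\sigma(Ax+Bu),\qquad y=Cx.
\end{equation}
\end{definition}

\begin{definition}
An \emph{ODE-LSTM} is a system with state $s=(x,z)\in\R^{2n}$ and equations
\begin{equation}\label{eq:lstm}
\dot x=\mathfrak U^0x+\gamma^2_u\odot x+\gamma^3_u\odot\gamma^1_u,\qquad
\dot z=\gamma^4_u,\qquad y=Cs,
\end{equation}
whose gates are the following functions of the state:
\[
\gamma^i_\beta=\sigma_i\big(\mathfrak U^i(z\odot\sigma_5(x))+\mathfrak W^i\beta+b^i\big),
\qquad 1\le i\le4,\quad\beta\in U.
\]
\end{definition}

The classes $\F_1$ and $\F_2$ of \cite{GDHP} are obtained by also requiring the activations to be Lipschitz, which we shall not need. The following statement therefore contains \cite[Theorem 2.3]{GDHP}.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be an ODE-RNN or an ODE-LSTM, and let $N=(K+1)n$ or $N=(4K+3)n$ respectively. Then $\Sigma$ has a polynomial embedding of dimension $N$. Any i-o map $p$ realized by $\Sigma$ is causal and analytic, and satisfies $\trdeg\Aobs(p)\le N$.
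\end{theorem}

We prove this in Subsection \ref{sec:proof}.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Form a list $F=(F_1,\dots,F_N)$ of analytic functions on $\R^d$. Begin with the $d$ coordinates and continue with
\begin{itemize}
\item for an ODE-RNN, the entries of $\sigma(Ax+B\beta)$ for all $\beta\in U$;
\item for an ODE-LSTM, the entries of $\sigma_5(x)$, and then those of all the gates $\gamma^i_\beta$.
\end{itemize}
Let $R=\R[F_1,\dots,F_N]$ be the algebra of functions they generate. Two properties are visible in \eqref{eq:rnn} and \eqref{eq:lstm}:
\begin{enumerate}
\item[(a)] the components of $g$ and of every $f_\alpha$ belong to $R$;
\item[(b)] for $j>d$ we have $F_j=\rho(a)$, where $\rho\in\mathcal C_1^\omega(\R)$ and $a\in\R[F_1,\dots,F_{j-1}]$ depend on $j$.
\end{enumerate}

\emph{The embedding.} Write $L_\alpha\varphi=d\varphi\cdot f_\alpha$. We show by induction on $j$ that $L_\alpha F_j\in R$. For $j\le d$ this follows from (a). For $j>d$, take $\rho$ and $a$ as in (b), with $\rho'=P(\rho)$. The induction hypothesis and the Leibniz rule give $L_\alpha a\in R$, so
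\begin{equation}\label{eq:chain}
L_\alpha F_j=P(F_j)\,L_\alpha a\in R.
\end{equation}
By the Leibniz rule again, $L_\alpha R\subset R$.

We can thus choose polynomial maps $Q_\alpha$ and $G$ with $L_\alpha F=Q_\alpha\circ F$ and $g=G\circ F$. If $(s,u,y)$ solves $\Sigma$, then $v=F\circ s$ solves
\[
\dot v=Q_u(v),\qquad y=G(v),\qquad v(0)=F(s_0).
\]
The map $F$ is continuous, and it is injective because it begins with the coordinates. This is the required embedding.

\emph{The i-o map.} Suppose that $\Sigma$ realizes $p$, and let $s_u$ be the trajectory from $s_0$ under the input $u$. For $\varphi\in R$ define a scalar i-o map by
\[
\varphi^\sharp(u)(t)=\varphi(s_u(t)),
\]
so that $p_k=g_k^\sharp$. It is causal by uniqueness of solutions. If $\Phi^\alpha$ denotes the flow of $f_\alpha$, the state reached under $u^w_{\mathbf t}$ at time $t_1+\dots+t_l$ is
\[
E_w(\mathbf t)=\Phi^{\alpha_l}_{t_l}\circ\dots\circ\Phi^{\alpha_1}_{t_1}(s_0).
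\]
This is defined for all $\mathbf t\in[0,+\infty[^{\,l}$ because $\Sigma$ realizes $p$, and it is analytic in $\mathbf t$ by (F1). Hence every $\varphi^\sharp$ is causal and analytic, and so is $p$.

Under $u_{t,\alpha}$, the state at time $t+\tau$ is $\Phi^\alpha_\tau(s_u(t))$ for $\tau\ge0$. Applying $\varphi$ and differentiating at $\tau=0$ gives
\begin{equation}\label{eq:inter}
D_\alpha\varphi^\sharp=(L_\alpha\varphi)^\sharp.
\end{equation}
The map $\varphi\mapsto\varphi^\sharp$ is an algebra homomorphism. Its image $R^\sharp=\R[F_1^\sharp,\dots,F_N^\sharp]$ contains every $p_k$ by (a), and is stable under every $D_\alpha$ by \eqref{eq:inter} and $L_\alpha R\subset R$. Therefore $\Aobs(p)\subset R^\sharp$, and (F2) gives $\trdeg\Aobs(p)\le N$. \qed

\subsection{Remarks on the proof}

\begin{remark}\label{rem:general}
The architecture entered only through (a) and (b). The conclusions thus hold for every system in $\F$ that admits a list $F$ which begins with the coordinates and satisfies (a) and (b). This includes any system built from the state by finitely many polynomial operations and activations in $\mathcal C_1^\omega(\R)$, whatever its depth. For a polynomial system the coordinates alone form such a list, and we recover the known bound $\trdeg\Aobs(p)\le d$.
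\end{remark}

\begin{remark}
In \cite{GDHP} the transcendence degree is introduced through the field of fractions, which is equivalent to our definition for integral domains. For completeness, we check that $R^\sharp$, and hence $\Aobs(p)$, is a domain. We use the usual concatenation argument (compare \cite[Theorem 4.4]{NvS}).

If $\varphi^\sharp\ne0$ and $\chi^\sharp\ne0$, there are words $w,w'$ with $\varphi\circ E_w\not\equiv0$ and $\chi\circ E_{w'}\not\equiv0$. Now $E_{ww'}(\mathbf t,0)=E_w(\mathbf t)$ and $E_{ww'}(0,\mathbf t')=E_{w'}(\mathbf t')$. So $\varphi\circ E_{ww'}$ and $\chi\circ E_{ww'}$ are nonzero analytic functions on the same orthant. Their product is nonzero by the identity theorem, whence $\varphi^\sharp\chi^\sharp\ne0$.
\end{remark}

\section{Examples}

Nothing in this section is needed for Theorem \ref{thm:main}.

\begin{example}
The induction \eqref{eq:chain} is also an algorithm. For an ODE-LSTM with $\sigma_i'=P_i(\sigma_i)$, regard $c=\sigma_5(x)$ and the gates $\gamma^i_\beta$ as state variables. To \eqref{eq:lstm} the induction adds
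\[
\dot c=P_5(c)\odot\dot x,\qquad
\dot\gamma^i_\beta=P_i(\gamma^i_\beta)\odot\big(\mathfrak U^i(\dot z\odot c+z\odot\dot c)\big),
\qquad 1\le i\le4,\quad\beta\in U.
\]
Substituting for $\dot x$, $\dot z$ and $\dot c$ on the right gives an explicit polynomial system, in the variables used in \cite{GDHP}.
\end{example}

\begin{example}
Lipschitz activations do not guarantee global solutions of an ODE-LSTM. Take $n=1$, $\sigma_2=\sigma_5=\mathrm{id}$, $\sigma_1=\sigma_3=\sigma_4=0$, $\mathfrak U^2=1$, and let $\mathfrak U^0$, $\mathfrak W^2$ and $b^2$ vanish. Then $\dot x=zx^2$ and $\dot z=0$, so the solution from $(1,1)$ blows up at $t=1$. This is why the proof takes global existence only from the hypothesis that $\Sigma$ realizes $p$. The embedding itself is valid on any interval where a solution exists.
\end{example}

\begin{example}
Copying each neuron $K$ times cannot be avoided in general. Let $U\subset\R$, and let $\sigma$ solve $\sigma'=\sigma^3-\sigma^2$ with $\sigma(0)=1/2$. It stays between the equilibria $0$ and $1$, so it is defined on $\R$, analytic, Lipschitz and strictly decreasing. Let $p$ be the i-o map of the ODE-RNN
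\[
\dot x=\sigma(x+u),\qquad y=x,\qquad x(0)=0.
\]
We claim that $\trdeg\Aobs(p)=K+1=N$.

By \eqref{eq:inter}, $\Aobs(p)$ contains the images under $\sharp$ of the $K+1$ functions $x$ and $\sigma(x+\alpha)$, $\alpha\in U$. Since $\sigma>0$, the reachable states contain an open interval, so $\sharp$ is injective on $R$. It remains to see that these functions are algebraically independent.

The function $r=1/\sigma-1$ satisfies $r'=r/(1+r)$ and $r(0)=1$, so $re^r=e^{x+1}$. As $r\mapsto re^r$ is biholomorphic near $0$, the functions $\sigma(x+\alpha)$ extend to $2\pi i$-periodic holomorphic functions on some left half-plane. Consider a relation $\sum_k c_k(x)x^k=0$ in which each $c_k$ is a polynomial in these functions. It persists on the half-plane. For each $x$ there, the polynomial $\sum_k c_k(x)T^k$ vanishes on $x+2\pi i\mathbb Z$, so every $c_k$ vanishes identically.

We now apply a theorem of Rosenlicht and Kolchin (\cite{Ros}; we use the form in \cite[Proposition 7.3]{NPT}): in a differential field with field of constants $\mathbb C$, distinct nonconstant solutions of $Y'=Y^3-Y^2$ are algebraically independent over $\mathbb C$. In the field of meromorphic functions on the half-plane, it shows that every $c_k$ is the zero polynomial. This proves the claim. By Remark \ref{rem:general}, no polynomial system of dimension less than $K+1$ realizes $p$.
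\end{example}

\section{Conclusions and perspectives}

Both assertions of the embedding theorem follow from the stability of one finitely generated algebra under Lie derivatives. To treat another architecture, it is enough to list its neurons in the order in which they are evaluated. The resulting dimension is optimal for the class of scalar ODE-RNNs, for every $K$. We have not determined whether $(4K+3)n$ is optimal for ODE-LSTMs.

\end{document}
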